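# Prediction-Augmented Trees without Empirical Process Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference builds confidence intervals from a few labeled observations, many unlabeled observations, and a fixed predictor. The Prediction-Augmented Residual Tree (PART) of Kher, Oikonomou, and Zampetakis corrects the predictor separately on each leaf of a tree. Their main theorem shows that its intervals are asymptotically valid, although the same labels both select the tree and estimate the corrections. Their proof uses uniform laws of large numbers, the Donsker theorem for VC classes, and asymptotic equicontinuity.

We prove the same theorem, under the same assumptions, without these tools. The candidate thresholds do not depend on the labeled sample, and each can be rounded to one of two deterministic values at negligible cost. Chebyshev's inequality then controls the fitted leaves, even when the features have atoms. We also give short proofs of the companion guarantees for linear regression and for the quadrature estimator PAQ.

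## 1 Introduction

Predictions are often cheap where measurements are expensive. Prediction-powered inference (PPI) [1] and its refinement PPI++ [2] average a predictor over $N$ unlabeled points and use $n\ll N$ labeled points to remove its bias. Kher, Oikonomou, and Zampetakis [7] make this correction local. Their estimator, PART, grows a tree on the labeled residuals and weights the mean residual of each leaf by that leaf's share of the unlabeled sample.

For a fixed partition, such an estimator is easy to analyze. The leaves of PART, however, depend on both samples: the unlabeled data propose the thresholds, and the labeled data choose among them. The proof in [7] handles this dependence by controlling the sampling error over all rectangles at once. It imports three results from empirical process theory [13, Chapter 19]:

- a uniform law of large numbers for rectangles with integrable weights;
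- the Donsker property of VC classes;
- the equicontinuity lemma for randomly indexed empirical processes.

Since the algorithm examines only a bounded number of rectangles, one may hope that much less is needed.

> ***Question:*** *Can the coverage of PART be derived from variance calculations and the classical limit theorems alone?*

### 1.1 Our Contributions

**An Elementary Coverage Proof.** We prove [7, Theorem 1] at full strength. The only probabilistic tools are the Markov and Chebyshev inequalities, the weak law of large numbers, the one-dimensional central limit theorem, and Slutsky's lemma. Two observations replace the three results above.

1. *Rounding handles the unlabeled sample.* With probability tending to one, a sample quantile lies between two deterministic points. Rounding it to one of them moves only $o(n^{-1/2})$ mass. A region at depth $D$ therefore rounds to one of $2^D$ deterministic sets (Lemma 1).
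2. *Conditioning handles the labeled sample.* Once the unlabeled sample is given, every candidate region is a fixed set (Lemma 2). The labels only select from a finite list.

The comparison of split scores and the algebraic rewriting of the estimator follow [7], and we prove both here. We know of no other proof of the theorem. Appendix A discusses earlier forms of the techniques.

**Companion Results.** The regression theorem of [7] follows in a few more lines (Appendix B). Appendix C proves the PAQ theorems, with an empty-interval bound in place of the distribution theory of uniform spacings.

## 2 Preliminaries

*Asymptotic Notation.* We write $\xrightarrow{p}$ and $\xrightarrow{d}$ for convergence in probability and in distribution, and "w.h.p." for "with probability tending to one." A statistic is set to zero wherever it is undefined.

*Quantiles.* For a real random variable $Z$ and $u\in(0,1)$, the $u$-quantile is $\xi=\inf\{t:\Pr[Z\le t]\ge u\}$. Whatever the law of $Z$,
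$$
\Pr[Z<\xi]\le u\le \Pr[Z\le \xi].
$$

### 2.1 Model

- The *labeled sample* consists of $n$ i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$.
- The *unlabeled sample* $\mathcal U$ consists of $N$ i.i.d. copies of $X$, independent of the labeled sample.

The predictor $f$ is a fixed function of $x$, and the target is $\mu=\mathbb E[Y]$. Except in Appendix C, limits are taken as $n,N\to\infty$ with $n/N\to0$.

Write $Ph$, $P_nh$ and $Qh$ for the population, labeled and unlabeled averages of a function $h$. We apply $Q$ only to functions of $x$, and we identify a region with its indicator. Put
$$
\Delta=\sqrt n\,(Q-P_n).
$$
For nonrandom $h$, the formula for the variance of an average gives
$$
\mathbb E\big[((P_n-P)h)^2\big]\le \frac{Ph^2}{n},\qquad 
\mathbb E\big[((Q-P)h)^2\big]\le \frac{Ph^2}{N}. \tag{1}
$$
In particular, every fixed square-integrable $h(x)$ satisfies
$$
\sqrt n\,(Q-P)h=o_p(1),\qquad \Delta h=O_p(1). \tag{2}
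$$

## 3 The PART Estimator: *Construction and Coverage*

We recall the estimator of [7]. The dimension $d$, the maximum depth $D$, the minimum child size $m\ge2$, and the levels $0<u_1<\dots<u_K<1$ are fixed.

> **1. Coefficient and Residuals.** Using the labeled covariance and the pooled variance, set
> $$\hat\lambda=\frac{\widehat{\operatorname{Cov}}_n(Y,f(X))}{(1+n/N)\,\widehat{\operatorname{Var}}_{n+N}(f(X))},\qquad \hat r(x,y)=y-\hat\lambda f(x).$$
> Let $\bar r(R)$ and $s^2(R)$ be the sample mean and unbiased sample variance of $\hat r$ over the labeled points in a region $R$. Put
> $$\widehat V(R)=\frac{Q(R)^2\,s^2(R)}{P_n(R)}.$$
>
> **2. Adaptive Partitioning.** A candidate split cuts a node into the parts $R^-$ and $R^+$ on which $x^{(k)}\le q$ and $x^{(k)}>q$. Here $q$ is the $u_j$-quantile of coordinate $k$ in the full sample $\mathcal U$, for some $k$ and $j$. The split is *admissible* if each part holds at least $m$ labeled points.
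>
> Starting from the whole space, recursively take an admissible split minimizing $\widehat V(R^-)+\widehat V(R^+)$, with a fixed rule for ties. (This score is $n$ times the VMS criterion of [7].) A node is a leaf if it has depth $D$ or no admissible split. Call the resulting tree $T$.
>
> **3. Estimation and Inference.** Summing over the leaves $R$ of $T$, set
> $$\hat\mu_T=\hat\lambda\,Qf+\sum_R Q(R)\,\bar r(R),\qquad \hat\sigma_T^2=\frac1n\sum_R\widehat V(R).$$

The population versions of these quantities are
$$
\lambda^*=\frac{\operatorname{Cov}(Y,f(X))}{\operatorname{Var}(f(X))},\qquad r(x,y)=y-\lambda^*f(x),
$$
$$
\nu(R)=\mathbb E[r\mid X\in R],\qquad V(R)=P(R)\operatorname{Var}(r\mid X\in R).
$$
The *population tree* $T_0$ is grown by the same recursion, with population quantiles as thresholds and $V$ in place of $\widehat V$. It allows only *feasible* splits, meaning those whose two parts have positive probability. Equal thresholds in a coordinate count as one candidate.

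A *counterpart* of a population region is obtained by replacing each defining threshold with the quantile of $\mathcal U$ at the same coordinate and level. If several levels give the same population threshold, any of them may be used.

**Assumption 1** (Regularity for PART [7]). *In the model of Section 2.1:*

*(i) $\mathbb E[Y^2+f(X)^2]<\infty$ and $\operatorname{Var}(f(X))>0$.*

*(ii) Let $R_0^\pm$ be the parts of any candidate split at a node of $T_0$ of depth less than $D$, and let $R^\pm$ be any corresponding pair of counterparts. Then $P(R^\pm\triangle R_0^\pm)\xrightarrow{p}0$. Moreover, w.h.p. the empirical split is admissible if and only if the population split is feasible.*

*(iii) At each internal node of $T_0$, exactly one feasible candidate has minimum score. Also, $v_0:=\sum_{R\text{ leaf of }T_0}V(R)>0$.*

These conditions allow discrete and mixed feature distributions, and they place no rate on $n/N\to0$. The proof covers all of these cases at once.

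**Theorem 1** (Asymptotic coverage of PART; [7, Theorem 1]). *Under Assumption 1,*
$$
\sqrt n\,(\hat\mu_T-\mu)\xrightarrow{d}\mathcal N(0,v_0),\qquad n\hat\sigma_T^2\xrightarrow{p}v_0 .
$$
*Hence $\Pr\big[|\hat\mu_T-\mu|\le z_{1-\alpha/2}\,\hat\sigma_T\big]\to1-\alpha$ for each $\alpha\in(0,1)$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

## 4 PART Estimator: Analysis

### 4.1 Analyzing a Single Region

A *quantile region* is an intersection of at most $D$ sets of the form $\{x^{(k)}\le q\}$ or $\{x^{(k)}>q\}$, where each $q$ is a quantile of coordinate $k$ in $\mathcal U$. Its coordinates, levels and inequality signs are fixed in advance, so it depends on the data only through $\mathcal U$.

**Lemma 1** (Rounding). *Every quantile region $R$ satisfies $\sqrt n\,(Q-P)(R)\xrightarrow{p}0$.*

*Proof.* Let $\delta=(nN)^{-1/4}$, so that $\sqrt n\,\delta\to0$ and $N\delta^2\to\infty$.

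Consider one threshold $q$ of $R$, with coordinate $k$ and level $u$. For large $n$, let $a\le b$ be the population quantiles of that coordinate at levels $u-\delta$ and $u+\delta$. The open slab $\{a<x^{(k)}<b\}$ has probability at most $2\delta$. Also,
$$
q<a\ \Longrightarrow\ (Q-P)\{x^{(k)}<a\}\ge\delta,\qquad 
q>b\ \Longrightarrow\ (Q-P)\{x^{(k)}\le b\}\le-\delta .
$$
By (1) and Chebyshev's inequality, each event has probability at most $1/(N\delta^2)$. So $a\le q\le b$ w.h.p. In that case, round $q$ down to $a$ unless $q=b$. This changes the set $\{x^{(k)}\le q\}$ only inside the open slab, so atoms at $a$ or $b$ cost nothing.

Now round every threshold of $R$. The result lies in a nonrandom family $\mathcal F$ of at most $2^D$ sets. It agrees with $R$ outside the union $B$ of the slabs, which is nonrandom and has $P(B)\le2D\delta$. Thus, w.h.p.,
$$
|(Q-P)(R)|\le\sum_{A\in\mathcal F}|(Q-P)(A)|+Q(B)+P(B).
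$$
By (1), the right side has expectation at most $2^DN^{-1/2}+4D\delta=o(n^{-1/2})$. Markov's inequality finishes the proof. ∎

**Lemma 2** (Conditioning). *Suppose Assumption 1(i) holds. Let $R$ be a quantile region and $R_0$ a fixed set with $P(R_0)>0$ and $P(R\triangle R_0)\xrightarrow{p}0$. Then*
$$
\Delta(R)=\Delta(R_0)+o_p(1),\qquad \bar r(R)\xrightarrow{p}\nu(R_0),\qquad \widehat V(R)\xrightarrow{p}V(R_0).
$$

*Proof.* Let $\phi=\mathbf 1_R-\mathbf 1_{R_0}$ and $\varepsilon=\mathbb E[P(R\triangle R_0)]$. Since $P(R\triangle R_0)\le1$, we have $\varepsilon\to0$. Given $\mathcal U$, the function $\phi$ is fixed and the labeled points are still i.i.d. Conditioning on $\mathcal U$ therefore gives, for any integrable $h(x,y)$ and any $t>0$,
$$
n\,\mathbb E\big[((P_n-P)\phi)^2\big]\le\varepsilon,\qquad 
\mathbb E|P_n(h\phi)|\le t\varepsilon+P\big(|h|\mathbf 1\{|h|>t\}\big).
$$

The first bound shows that $\sqrt n(P_n-P)\phi=o_p(1)$. Lemma 1 and (2) show that $\sqrt n(Q-P)\phi=o_p(1)$. Subtracting proves the first claim.

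In the second bound, let $n\to\infty$ and then $t\to\infty$. Together with the law of large numbers, this gives
$$
P_n(h\mathbf 1_R)\xrightarrow{p}P(h\mathbf 1_{R_0}).
$$
Taking $h=1$ shows that $P_n(R)$ tends to $P(R_0)>0$, and hence so does $Q(R)=P_n(R)+\Delta(R)/\sqrt n$. The law of large numbers also gives $\hat\lambda\xrightarrow{p}\lambda^*$. Taking $h=y,f,y^2,yf,f^2$ then yields $P_n(\hat r^{\,i}\mathbf 1_R)\xrightarrow{p}P(r^i\mathbf 1_{R_0})$ for $i=1,2$. Substituting these limits into the definitions of $\bar r$ and $\widehat V$ proves the other two claims. ∎

### 4.2 Establishing Coverage

*Proof of Theorem 1.* For each split of $T_0$, choose a level that gives its threshold, and replace the threshold by the quantile of $\mathcal U$ at that level. Call the resulting tree a *copy* of $T_0$. There is a fixed finite number of copies, and only one if the population quantiles in each coordinate are distinct. By (ii), Lemma 2 applies to every node of every copy.

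**1. The fitted tree is a copy w.h.p.** Fix a copy, one of its nodes of depth less than $D$, a coordinate, and a level. By (ii), the resulting split is w.h.p. admissible exactly when the matching population split is feasible. In the feasible case, (ii) and Lemma 2 show that its score converges in probability to the population score.

There are finitely many such choices. By (iii), the best population split at a node beats the other feasible splits by a positive margin. So w.h.p., at all nodes of all copies simultaneously, the empirical rule stops where $T_0$ stops and otherwise selects a counterpart of the split of $T_0$. On this event, descending from the root shows that $T$ is a copy.

**2. All copies have the same expansion.** Fix a copy $S$. Let $R_\ell$ be its leaves, let $R_{0,\ell}$ be the matching leaves of $T_0$, and put $g=\sum_\ell\nu(R_{0,\ell})\mathbf 1_{R_{0,\ell}}$. The function $r-g$ has mean zero and variance $v_0$.

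The leaves partition the labeled sample, so $\sum_\ell P_n(R_\ell)\bar r(R_\ell)=P_n\hat r$. Hence, by Lemma 2 and (2),
$$
\begin{aligned}
\sum_\ell Q(R_\ell)\,\bar r(R_\ell)
&=P_n\hat r+n^{-1/2}\sum_\ell\bar r(R_\ell)\,\Delta(R_\ell)\\
&=P_n\hat r+(Q-P_n)g+o_p(n^{-1/2}).
\end{aligned}\tag{3}
$$
Add $\hat\lambda Qf$ to both sides. Replacing $\hat\lambda$ by $\lambda^*$ in $\hat\lambda Qf+P_n\hat r$ costs $n^{-1/2}(\hat\lambda-\lambda^*)\Delta f=o_p(n^{-1/2})$. Also, (2) gives $Q(\lambda^*f+g)=\mu+o_p(n^{-1/2})$. Therefore
$$
\sqrt n\,(\hat\mu_S-\mu)=\sqrt n\,P_n(r-g)+o_p(1),\qquad n\hat\sigma_S^2=v_0+o_p(1), \tag{4}
$$
where the second relation is Lemma 2 summed over the leaves.

**3. Normality and coverage.** The leading terms in (4) do not depend on $S$, and a maximum of finitely many $o_p(1)$ errors is $o_p(1)$. By Step 1, (4) therefore holds with $T$ in place of $S$. The central limit theorem gives $\sqrt n\,P_n(r-g)\xrightarrow{d}\mathcal N(0,v_0)$. As $v_0>0$, Slutsky's lemma yields $(\hat\mu_T-\mu)/\hat\sigma_T\xrightarrow{d}\mathcal N(0,1)$, and the coverage statement follows. ∎

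## A Related Work

**Trees for Mean Estimation.** The closest work is [7], to which all the estimators and theorem statements in this paper are due. The margin argument in Step 1 and the first line of (3) also come from there. In survey sampling, McConville and Toth [8] select post-strata with a regression tree and prove consistency. Mozer [10] relates PPI and PPI++ to the classical difference and regression estimators.

**Random Cells and Sample Quantiles.** Counts in data-dependent rectangles appear in Moore's study of chi-square tests [9]. Ruymgaart [11] gave an elementary treatment of Moore's remainder terms through a multivariate form of Bahadur's oscillation lemma [3]. Bahadur's lemma rests on a growing grid and an exponential inequality. Ghosh [6] showed that variance bounds suffice for a weak Bahadur representation of a single quantile.

Lemma 1 is in this tradition, and its bracketing of a sample quantile by binomial counts is standard [12, Section 2.3]. What we add is the observation that, when $n/N\to0$, two grid points per threshold suffice for every feature distribution. No oscillation bound is then needed.

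**Sample Splitting.** Conditioning on an independent sample to avoid Donsker conditions is a familiar device in semiparametric inference; see, for example, [5]. Lemma 2 uses this device. PART does not split its labels, but the device still applies because each copy of $T_0$ is a function of $\mathcal U$ alone.

**Quadrature at Random Nodes.** PAQ builds on weighted Monte Carlo integration [14]. The empty-interval bound in Appendix C is a standard way to control nearest-neighbor distances; see [4] for background.

## B PART Estimator: Linear Regression Coefficients

Let $\Sigma=\mathbb E[XX^\top]$ and $\theta=\Sigma^{-1}\mathbb E[XY]$, and fix a target coordinate $k$. Put
$$
\widetilde\Sigma=Q(xx^\top),\qquad \widetilde\theta=\widetilde\Sigma^{-1}Q(xf),\qquad W(x,y)=x\,(y-f(x)).
$$
Define $T$, $T_0$, $\bar r$, $\hat\sigma_T$ and $v_0$ as in Section 3, now with the residuals
$$
\hat r=(\widetilde\Sigma^{-1}W)^{(k)},\qquad r=(\Sigma^{-1}W)^{(k)}.
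$$
The estimator is $\hat\theta_T^{(k)}=\widetilde\theta^{(k)}+\sum_RQ(R)\bar r(R)$, summed over the leaves of $T$.

**Theorem 2** (Coverage for linear regression; [7, Theorem 3]). *Suppose that $\Sigma$ is positive definite, that*
$$
\mathbb E\big[\|X\|^4+(1+\|X\|^2)(Y^2+f(X)^2)\big]<\infty,
$$
*and that Assumption 1(ii)–(iii) holds for this $T_0$. Then the conclusions of Theorem 1 hold with $\hat\theta_T^{(k)}$ and $\theta^{(k)}$ in place of $\hat\mu_T$ and $\mu$.*

*Proof.* The entries of $xx^\top$, $xf$ and $W$ are square-integrable. By (2), $\widetilde\Sigma^{-1}=\Sigma^{-1}+o_p(n^{-1/2})$ and $Q(xf)=P(xf)+o_p(n^{-1/2})$. Hence
$$
\widetilde\theta^{(k)}=\theta^{(k)}-P(r)+o_p(n^{-1/2}),\qquad P_n\hat r=P_nr+o_p(n^{-1/2}).
$$
Lemma 2 remains valid: in its last step, take $h$ to be the entries of $W$ and $WW^\top$. So Step 1, equation (3) and the limit of $n\hat\sigma_S^2$ are unchanged.

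Add $\widetilde\theta^{(k)}$ to (3) and use $Qg=P(r)+o_p(n^{-1/2})$. For every copy $S$, this gives
$$
\sqrt n\,(\hat\theta_S^{(k)}-\theta^{(k)})=\sqrt n\,P_n(r-g)+o_p(1).
$$
Step 3 now applies as written. ∎

## C PAQ Estimator: Construction and Analysis

This appendix is independent of the analysis of PART. Here $d=1$, and $n,N\to\infty$ at arbitrary relative rates. Fix an integer $p\ge1$, a factor $\kappa>1$, and $\alpha\in(0,1)$.

**Assumption 2** (Regularity for PAQ [7]). *The feature $X$ takes values in $[a,b]$ and has a density that is at least $c>0$ almost everywhere there. The response is $Y=y(X)$, with $0<\operatorname{Var}(Y)<\infty$, and $r=y-f$ belongs to $C^{p+1}([a,b])$.*

**Interpolation.** Sort the labeled features as $x_{(1)}<\dots<x_{(n)}$. The *nodes* $t_0(x),\dots,t_p(x)$ of a point $x$ are $x_{(j)},\dots,x_{(j+p)}$, where

- $j=\min\{i,n-p\}$ if $x_{(i)}\le x<x_{(i+1)}$;
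- $j=1$ if $x<x_{(1)}$;
- $j=n-p$ if $x\ge x_{(n)}$.

Let $I(x)$ be the value at $x$ of the polynomial of degree at most $p$ that agrees with $r$ at these nodes. Let $Z=f+I$, and write $s_h$ for the sample standard deviation of a function $h$ on $\mathcal U$. The estimator is $\hat\mu=QZ$.

**Confidence Interval.** With brackets denoting divided differences, put
$$
w(x)=\frac{\prod_{j=0}^p|x-t_j(x)|}{(p+1)!},\qquad 
\widehat M=\kappa\,(p+1)!\max_i\big|r[x_{(i)},\dots,x_{(i+p+1)}]\big|.
$$
The interval $C$ has center $\hat\mu$ and half-width $z_{1-\alpha/2}\,s_Z/\sqrt N+\widehat M\,Qw$.

**Theorem 3** (Polynomial PAQ; [7, Theorems 2 and 4]). *Under Assumption 2, the bias of $\hat\mu$ is $O(n^{-p-1})$, and its mean squared error and variance are $O(N^{-1}+n^{-2p-2})$. Moreover,*
$$
\liminf\Pr[\mu\in C]\ge1-\alpha,\qquad |C|=O_p(N^{-1/2}+n^{-p-1}).
$$

*Proof.* Let $M=\|r^{(p+1)}\|_\infty$. We use two textbook consequences of Rolle's theorem:

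- the Lagrange remainder bound, $|Z-y|=|I-r|\le Mw$;
- the mean value theorem for divided differences, $(p+1)!\,r[t_0,\dots,t_{p+1}]=r^{(p+1)}(\xi)$ for some $\xi$ in the convex hull of the $t_j$.

The second gives $\widehat M\le\kappa M$. Step 1 below replaces the Dirichlet and beta calculation of [7], while Steps 2 and 3 condense the argument given there.

**1. Distance to the nodes.** Fix $x\in[a,b]$, and let $H$ be its distance to its farthest node. Every labeled feature strictly between $x$ and that node is itself a node. So if $H>t$, one of the intervals $(x-t,x)$ and $(x,x+t)$ lies in $[a,b]$ and holds at most $p$ labeled features. One of its $p+1$ equal parts is then empty. A union bound gives
$$
\Pr[H>t]\le2(p+1)\,e^{-cnt/(p+1)}.
$$
Integrating, $\mathbb E[w(x)^2]\le\mathbb E[H^{2p+2}]=O(n^{-2p-2})$ uniformly in $x$. Since the samples are independent, $A=(Qw^2)^{1/2}$ satisfies $\mathbb E[A^2]=O(n^{-2p-2})$.

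**2. Error and length.** The remainder bound and the triangle inequality for sample standard deviations give
$$
|\hat\mu-Qy|\le M\,Qw\le MA,\qquad |s_Z-s_y|\le s_{Z-y}\le\sqrt2\,MA .
$$
The average $Qy$ has mean $\mu$ and variance $\operatorname{Var}(Y)/N$, so the first inequality yields the bias, mean squared error and variance bounds. The second yields $s_Z^2\xrightarrow{p}\operatorname{Var}(Y)$. Together with $\widehat M\,Qw\le\kappa MA$, this gives the bound on $|C|$.

**3. Coverage.** Since $\kappa>1$ and $r^{(p+1)}$ is continuous, $\kappa|r^{(p+1)}|\ge M$ on some interval of positive length. W.h.p. this interval contains $p+2$ consecutive labeled features, and then $\widehat M\ge M$. On that event, $\mu\in C$ whenever $|Qy-\mu|\le z_{1-\alpha/2}\,s_Z/\sqrt N$. By the central limit theorem and Slutsky's lemma, this last inequality has probability tending to $1-\alpha$. ∎
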